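# Coresets for Flat-Sets Clustering on a Grid: Nearly $m+k$ in the Exponent for Lines, $mk$ for Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

In flat-sets clustering we are given $n$ sets, each of at most $m$ affine subspaces of dimension $j$ in $\mathbb R^d$. The cost of $k$ center points is the sum of distances, or squared distances, from the sets to their nearest centers. Lotan, Sanches Shayda and Feldman stated a coreset bound for lines ($j=1$) that is exponential in $mk$, and asked about higher-dimensional subspaces. We determine the logarithm of the optimal coreset size up to polylogarithmic factors, for fixed $d$ and error $\varepsilon=1/2$.

Suppose that $m,k\ge2$, that the subspaces are spanned by $B$-bit integer points, where $B\ge c(mk)^3$ for a large constant $c$, and that $n\le2^B$. Then sets of planes may require coresets of size $2^{\Omega(mk)}$, already in $\mathbb R^3$. For $j\ge3$ the optimal size is $B^{\Theta(mk)}$. For lines the product becomes a sum: the optimal size is between $B^{\Omega(m+k)}$ and $2^{O((m+k)\log^4(m+k))}B^{m+k+3}$. In particular, the earlier bound for lines, which does not depend on $B$, cannot hold as stated. The lower bounds are explicit and also apply to the number of bits in any summary. The upper bounds are existence results.

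## 1 Introduction

The $k$-median and $k$-mean problems ask for $k$ centers that are close to $n$ given points. When an observation is incomplete, its point may be replaced by a line [13]. When it is ambiguous, it may be replaced by a set of $m$ candidate points [11]. Lotan, Sanches Shayda and Feldman [12] combined the two models and studied sets of $m$ lines. Among their open directions are sets of subspaces of higher dimension, and projective clustering of sets.

**Flat-sets clustering.** A *$j$-flat* is an affine subspace of dimension $j$ in $\mathbb R^d$, where $1\le j<d$. An *input* is a family $\mathcal L$ of $n\geq2$ non-empty sets, each of at most $m$ $j$-flats. A *query* is a non-empty set $C$ of at most $k$ points in $\mathbb R^d$. Let

$$D(L,C)=\min_{\ell\in L,\ c\in C}\operatorname{dist}(\ell,c),\qquad \operatorname{cost}(\mathcal L,C)=\sum_{L\in\mathcal L}\tilde D(L,C),$$

where $\tilde D$ is either $D$ or $D^2$. All our results hold for both choices.

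### 1.1 Motivation

Theorem 4.1 of [12] states a coreset size of $(2k)^{O(mk)}\log^2n$ for line-sets, for fixed $d$ and $\varepsilon$. Its proof makes $m$ colored copies of each of the $k$ centers. Is the product $mk$ in the exponent a property of the problem?

There is reason to doubt it. A set and a query define $mk$ distances, but in fixed dimension they have only $O(m+k)$ degrees of freedom. We show that this count predicts nearly the right exponent for lines, and the wrong one for flats of every higher dimension.

### 1.2 Coresets and input model

**Definition 1.1** (Coreset). *An $\varepsilon$-coreset of $\mathcal L$ is a subset $\mathcal S\subseteq\mathcal L$ with weights $w:\mathcal S\to[0,\infty)$ such that, for every query $C$,*

$$\Big|\operatorname{cost}(\mathcal L,C)-\sum_{L\in\mathcal S}w(L)\tilde D(L,C)\Big|\le\varepsilon\operatorname{cost}(\mathcal L,C).$$

**Definition 1.2** ($B$-bit input). *For $B\ge1$, an input is $B$-bit if each of its flats is the affine hull of $j+1$ points of $\mathbb Z^d\cap[-2^B,2^B]^d$.*

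Queries are arbitrary real points. Throughout, $d$ is fixed, hidden constants depend only on $d$, logarithms are in base 2, $[q]=\{1,\dots,q\}$, and $s=m+k$.

### 1.3 Related work

For $m=1$, Marom and Feldman [13] gave coresets for lines whose size is $k^{O(k)}$ times a polylogarithm of $n$. For sets of points, Jubran et al. [11] gave size $O((md\log n/\varepsilon)^2k^{m+4})$. For single axis-parallel $j$-flats, Braverman et al. [6] gave size $(jk)^{O(\min(j,k))}(d\log n/\varepsilon)^2$. They also showed that bounds of this form must be exponential in $\min(j,k)$.

Clustering hyperplanes by points is dual to projective clustering, where the input consists of points and the centers are flats. Har-Peled [9] showed that covering real points by two slabs admits no small coreset. He also proved lower bounds for weighted centers that are exponential in $k$ [10]. We borrow from these papers the use of nested scales and of geometric sequences that run in opposite directions.

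For integer points, Edwards and Varadarajan [7] obtained polylogarithmic coresets for the maximum distance. Varadarajan and Xiao [15] turned such coresets into sensitivity bounds, and Tukan et al. [14] state a bound with exponent $O(jk)$. Our Lemma 3.3 adapts the argument of [7], and the first step of Lemma 2.3 is a variant of [15].

We are not aware of an earlier lower bound that is exponential in $mk$ for any of these problems.

### 1.4 Main contributions

Let $m,k\ge2$. We prove the following; see Theorems 4.1 and 4.2.

(i) **Planes.** There is an $O((mk)^2)$-bit input of $2^{m\lfloor k/2\rfloor}$ sets of planes in $\mathbb R^3$ such that every $1/2$-coreset contains all of them.

(ii) **Flats of dimension three.** For every $q\ge2$, the same holds for an $O((mk)^2q\log q)$-bit input of $q^{\lfloor m/2\rfloor\lfloor k/2\rfloor}$ sets of 3-flats in $\mathbb R^4$.

(iii) **An upper bound for all flats.** Every $B$-bit input has an $\varepsilon$-coreset of size $(mkB)^{O(mk)}\varepsilon^{-2}\log^2n$.

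(iv) **Lines.** Every $B$-bit input of line-sets has an $\varepsilon$-coreset of size $2^{O(s\log^4s)}B^{s+1}\varepsilon^{-2}\log^2n$. The exponent of $B$ is optimal up to a constant factor.

The lower bounds also hold for projective clustering of point-sets.

**Dependencies on input parameters.** Some dependence on $B$ is necessary even for $m=k=d=2$. Hence Theorem 4.1 of [12] is false for unrestricted real inputs. Remark 4.4 identifies a lemma in its proof that fails. We use no result of [12].

### 1.5 Novel technique: one digit for each flat–center pair

**Digits.** We index the sets and the queries by strings of $\Theta(mk)$ digits. Each flat and each center stores the entire string in a few coordinates. The steepness of the flat, multiplied by the remoteness of the center, selects one digit to compare. With $m$ values of the first factor and $k$ of the second, all digits can be selected.

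This relies on incidences being approximate. For exact incidences, a rank argument rules out such an example; see Remark 2.4.

**Sparsity for lines.** For lines we repeatedly shrink a hypothetical hard example, losing a polynomial factor for each line–center pair that we handle. We charge these losses to a graph of approximate incidences. In this graph, the distances along each line and the angles at each center are all of different scales. Such a graph has only $O(s\log^3s)$ edges.

## 2 Preliminaries

An *item* is a pair $P=(z,h)\in\mathbb R^j\times\mathbb R$. For two items let

$$F\big((z,h),(z',h')\big)=\langle z,z'\rangle+h+h'.$$

Then $|F|$ is the vertical distance between the hyperplane $\{(x,y):\langle z,x\rangle+h+y=0\}$ and the point $(z',h')$. Note that $F$ is symmetric.

**Definition 2.1** (Configuration). *Let $U,V$ be disjoint non-empty index sets, called* sides, *with $|U|\le m$ and $|V|\le k$. An $(m,k)$-configuration of dimension $j$ on a finite set $A$ consists of an item $P_w(a)=(z_w(a),h_w(a))$ for every $w\in U\cup V$ and $a\in A$. Its* size *is $|A|$. Put*

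$$f(a,b)=\min_{u\in U,\ v\in V}|F(P_u(a),P_v(b))|.$$

*For $\eta\in[0,1)$ and an integer $\Lambda\ge1$, the configuration is*

- *$\eta$-separated if $f(a,a)\ge1$ for all $a$, and $f(a,b)\le\eta$ for all $a\ne b$;*
- *$\Lambda$-bounded if all its items have norm at most $2^\Lambda$;*
- *$\Lambda$-bit if it is $\Lambda$-bounded and all entries are multiples of $2^{-\Lambda}$.*

The next two lemmas reduce both directions of our problem to the size of separated configurations.

**Lemma 2.2** (From configurations to inputs). *Suppose that there is a $\Lambda$-bit, $1/(10n)$-separated $(m,k)$-configuration of size $n\ge2$ and dimension at most $j$. Then, for every $d>j$, there is a $3\Lambda$-bit input $\mathcal L$ of $n$ sets of $j$-flats in $\mathbb R^d$ that is* incompressible, *in the following sense.*

*(i) Every $1/2$-coreset of $\mathcal L$ contains all $n$ sets.*

*(ii) Every encoding of the subfamilies of $\mathcal L$ from which all query costs can be recovered up to a factor of $1\pm1/2$ uses at least $n$ bits on some subfamily.*

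*The same holds for inputs that are sets of at most $m$ integer points of $[-2^{3\Lambda},2^{3\Lambda}]^d$, with queries of at most $k$ $j$-flats.*

The *sensitivity* of $L\in\mathcal L$ is $\sup_C\tilde D(L,C)/\operatorname{cost}(\mathcal L,C)$, taken over queries of positive cost. The *total sensitivity* is its sum over $\mathcal L$. Let $\eta_j=3^{-j-2}/2$. Let $\Phi_j(m,k,\Lambda)$ be the supremum of the sizes of $\Lambda$-bounded, $\eta_j$-separated $(m,k)$-configurations of dimension $j$.

**Lemma 2.3** (From inputs to configurations). *For some $\Lambda=O(k(B+\log(mk)))$, every $B$-bit input has total sensitivity*

$$O\big((mk)^6\,\Lambda\,\Phi_j(m,k,\Lambda)\log n\big).$$

**Remark 2.4.** A $0$-separated configuration has size at most $\binom{k+j+1}{j+1}^m$. Indeed, the matrix with entries $\prod_{u,v}F(P_u(a),P_v(b))$ is diagonal and non-singular. Each of its columns is a polynomial of degree at most $k$ in each item $P_u(a)$, which bounds its rank. The examples below exceed this bound for large $k$.

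## 3 Sensitivity

We now construct and bound separated configurations. The proofs are in the appendices.

### 3.1 Planes and higher flats

**Construction 1.** Let $k\geq2$, $p=m\lfloor k/2\rfloor$, $A=\{0,1\}^p$ and $Q=2^{p+4}$. Put $H(a)=\sum_{i=0}^{p-1}a_iQ^{-i}$. For $0\le u<m$ and $0\le v<\lfloor k/2\rfloor$, define

$$P_u(a)=\big(Q^u(H(a),1),\ 1\big),\qquad P_{v,\pm}(b)=\big(\pm Q^{mv}(1,-H(b)),\ 0\big).$$

**Lemma 3.1.** *Construction 1 is an $O(p^2)$-bit, $1/(10\cdot2^p)$-separated $(m,k)$-configuration of dimension 2.*

To use digits from a larger alphabet, fix $p\ge1$ and $q\ge2$, and order $A=[q]^p$ lexicographically. Let $t$ be the smallest power of two with $t\ge20q^p$, and let $Q=t^{q+3}$. For $i\in[p]$ put

$$x_i(a)=Q^{-i}t^{-a_i},\qquad y_i(a)=Q^{-i}t^{a_i}.\tag{1}$$

Let $x(a)=\sum_ix_i(a)$ and $y(a)=\sum_iy_i(a)$.

**Overview of Construction 2.** The difference $H(a)-H(b)$ is replaced by a function of rank three that vanishes for $a=b$. For $a>b$, its leading term depends only on the position of the first differing digit, and not on the values of that digit.

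**Construction 2.** Let $m'=\lfloor m/2\rfloor$, $k'=\lfloor k/2\rfloor$ and $p=m'k'$. Put

$$g(a)=\sum_{i\ge l}x_i(a)y_l(a),\qquad g'(a)=\sum_{i<l}x_i(a)y_l(a).$$

For $1\le u\le m'$ and $0\le v<k'$, define

$$P_u(a)=\big(Q^{2u}(x(a),-g(a),1),\ 1\big),\qquad P_v(b)=\big(Q^{2m'v}(y(b),1,-g'(b)),\ 0\big).$$

This handles the pairs $a>b$. A reversed copy handles the other pairs.

**Lemma 3.2.** *For $m,k,q\ge2$ and $p=\lfloor m/2\rfloor\lfloor k/2\rfloor$, there is an $O(p^2q\log q)$-bit, $1/(10q^p)$-separated $(m,k)$-configuration of dimension 3 and size $q^p$.*

**Lemma 3.3.** *For every $j\ge1$, we have $\Phi_j(m,k,\Lambda)\le\big(2mk(2\Lambda+4)\big)^{(j+3)mk}$.*

### 3.2 Line-sets

In dimension 1 we can still spend one digit for every two centers, or for every two lines.

**Lemma 3.4.** *For $m,k,q\ge2$ and $p=\lfloor\max(m,k)/2\rfloor$, there is an $O(p^2q\log q)$-bit, $1/(10q^p)$-separated $(m,k)$-configuration of dimension 1 and size $q^p$.*

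The following lemma is the obstacle to doing much better.

**Lemma 3.5** (Incidences at distinct scales). *Let $E$ be the edge set of a bipartite graph with sides $U,V$ and at most $s$ vertices. Give each vertex $w$ real numbers $z_w,\alpha_w,\beta_w$. For $u,v$ on opposite sides, put $\rho_{uv}=|z_u-\alpha_v|$ and $\delta_{uv}=\alpha_u\alpha_v+\beta_u+\beta_v$. Suppose that*

*(i) every edge $uv$ satisfies $0<\rho_{uv}\rho_{vu}/8\le|\delta_{uv}|\le8\rho_{uv}\rho_{vu}$, and*

*(ii) for every vertex $u\in U\cup V$, the integers $\lfloor\log\rho_{vu}\rfloor$ are distinct over the neighbors $v$ of $u$.*

*Then $|E|=O(s\log^3s)$.*

**Overview of Algorithm 1.** The algorithm is used only for counting. It shrinks a set $S\subseteq A$ to a single element, and we bound the total factor lost.

Let $\eta=\eta_1$. For indices $u,v$ on opposite sides, say that $(u,v)$ *hits* $(a,b)$ if $|F(P_u(a),P_v(b))|\le\eta$. Exchanging the names $u,v$ exchanges $a,b$. Some indices $w$ receive an *anchor* $(\alpha_w,\beta_w)$, which satisfies

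$$|\alpha_w|\le2^\Lambda\quad\text{and}\quad|\alpha_wz_w(a)+\beta_w+h_w(a)|\le\eta\ \text{ for all }a\in S.\tag{2}$$

For an anchored $v$ and an index $u$ on the other side, put $X_{uv}(a)=z_u(a)-\alpha_v$. Finally, let $\operatorname{lev}(\xi)=\max\{\lfloor\log|\xi|\rfloor,-\Lambda-5\}$, with $\operatorname{lev}(0)=-\Lambda-5$.

---

**Algorithm 1:** SHRINK

**Input:** A $\Lambda$-bounded, $\eta$-separated configuration of dimension 1 on $A$.

Start with $S=A$ and no anchors. While $|S|\ge2$, choose $(u,v)$ that hits the most pairs of $S^2$, and perform one of the following steps.

**Anchor step** (one of $u,v$ has no anchor; name it $u$).

1. Choose the $b$ that is in the most hit pairs $(a,b)$. Replace $S$ by the corresponding elements $a$, and set $(\alpha_u,\beta_u)=P_v(b)$.
2. Replace $S$ by a largest subset on which $\operatorname{lev}X_{uw}$ is constant for every anchored $w$ opposite to $u$.

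**Token step** (both are anchored; name them so that $u$ was anchored first).

1. Let $y$ be the constant value of $\operatorname{lev}X_{vu}$ on $S$. Keep the hit pairs $(a,b)$ with the most frequent value $x$ of $\operatorname{lev}X_{uv}(a)$. The *tokens* of the step are $(u,y)$ and $(v,x)$.
2. The step is *fresh* if neither token belongs to an earlier fresh step. If it is fresh, spend $(u,y)$. Otherwise, spend one of its tokens that belongs to an earlier fresh step.
3. To *spend* $(u,y)$, choose the $b$ that is in the most kept pairs $(a,b)$, and replace $S$ by the corresponding elements $a$. To spend $(v,x)$, do the same with the roles of $a$ and $b$ exchanged.

---

**Lemma 3.6.** *Algorithm 1 makes $O(s\log^3s)$ steps, and $\Phi_1(m,k,\Lambda)\le2^{O(s\log^4s)}\Lambda^s$.*

## 4 From Sensitivity to Coreset

**Theorem 4.1** (Lower bounds). *Let $1\le j<d$ and $m,k,q\ge2$. There are incompressible $B$-bit inputs of $n$ sets of $j$-flats in $\mathbb R^d$ with the following parameters.*

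| Flats | $p$ | $n$ | $B$ |
|---|---|---|---|
| $j\ge1$ | $\lfloor\max(m,k)/2\rfloor$ | $q^p$ | $O(p^2q\log q)$ |
| $j\ge2$ | $m\lfloor k/2\rfloor$ | $2^p$ | $O(p^2)$ |
| $j\ge3$ | $\lfloor m/2\rfloor\lfloor k/2\rfloor$ | $q^p$ | $O(p^2q\log q)$ |

*The same holds for clustering sets of at most $m$ points by $k$ $j$-flats.*

*Proof.* Apply Lemma 2.2 to Lemmas 3.4, 3.1 and 3.2, respectively. ∎

**Theorem 4.2** (Upper bounds). *Let $m,k\ge1$ and $\varepsilon\in(0,1)$. Every $B$-bit input has an $\varepsilon$-coreset of size $(2mkB)^{O(mk)}\varepsilon^{-2}\log^2n$. If $j=1$, it has one of size $2^{O(s\log^4s)}B^{s+1}\varepsilon^{-2}\log^2n$.*

*Proof.* We use the sensitivity sampling theorem [5, 8]. Suppose that the total sensitivity is $T$. Suppose also that, for all positive weights $w$, the ranges $\{L:w(L)\tilde D(L,C)\le r\}$ have VC-dimension at most $d'$. Then there is an $\varepsilon$-coreset of size $O((T+1)d'\varepsilon^{-2}\log(T+2))$.

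A range has $dk+1$ real parameters. After squaring, membership is decided by $O(mk)$ arithmetic operations and comparisons. The VC-dimension is at most a constant times the product of these two numbers [1, Theorem 8.4], so $d'=O(mk^2)$.

Since $T\le n$, we have $\log(T+2)=O(\log n)$. It remains to bound $T$ by Lemma 2.3, together with Lemma 3.3 or Lemma 3.6. ∎

**Corollary 4.3.** *Fix $1\le j<d$. Let $m,k\ge2$ and $B\ge c(mk)^3$, where $c$ is a sufficiently large constant. Let $N$ be the smallest number such that every $B$-bit input of at most $2^B$ sets has a $1/2$-coreset of size at most $N$. Then*

$$
\begin{aligned}
j=1:&\qquad B^{\Omega(m+k)}\le N\le2^{O(s\log^4s)}B^{m+k+3},\\
j=2:&\qquad 2^{\Omega(mk)}\le N\le B^{O(mk)},\\
j\ge3:&\qquad N=B^{\Theta(mk)}.
\end{aligned}
$$

*Proof.* Take $q=\lfloor B^{1/4}\rfloor$ in Theorem 4.1. Since $p^2\le(B/c)^{2/3}$, its inputs are $B$-bit and have at most $2^B$ sets. The upper bounds follow from Theorem 4.2 and $\log n\le B$. ∎

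For example, take $m=k$ even, $n=2^{m^2/2}$ and $B=O(\log^2n)$. For constant $\varepsilon$, all inputs of line-sets then have coresets of size $n^{o(1)}$. With a suitable constant in the bound on $B$, some input of plane-sets in $\mathbb R^3$ cannot lose even one set.

**Remark 4.4.** The first row of Theorem 4.1, with $m=k=d=2$ and $q=n$, contradicts Theorem 4.1 of [12]. That proof relies on Lemma 3.3 of [12], which asserts that $\Theta(n)$ of the colored sets have sensitivity $O(1/n)$ with respect to weighted colored centers.

To see that the lemma fails, consider the colored pairs $(4^a,4^{-a})$ on the real line, for $a\in[n]$. Place one center of each color at $0$, with weights $4^{-b}$ and $4^b$. The $a$th pair then costs $4^{-|a-b|}$, so every pair has sensitivity at least $3/5$.

## 5 Conclusion and Future Work

In fixed dimension and for $B$-bit inputs, the exponent $mk$ of [12] can be reduced to nearly $m+k$ for lines, at the price of a necessary dependence on $B$. No such reduction is possible for planes.

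Three questions remain open here. For planes, the exponent of $B$ is between $\Omega(m+k)$ and $O(mk)$, and we do not know its order. For lines, the factor $\log^4s$ may be removable. Finally, we do not give a near-linear time construction of the coresets in Theorem 4.2.

## A Configurations and Coresets

Separated configurations are an approximate, geometric analogue of the set pairs of Bollobás [4]. This appendix relates them to coresets.

*Proof of Lemma 2.2.* By appending zero coordinates, we may assume that the configuration has dimension $j$ and that $d=j+1$. Let $M=2^\Lambda$. Represent an item $(z,h)$ of side $U$ by the hyperplane

$$\{(x,y):\langle z,x\rangle+My+M^2h=0\}.$$

It is the affine hull of the integer points $(0,-Mh)$ and $(M^2e_i,-Mh-Mz_i)$, for $i\in[j]$. Represent an item $(z',h')$ of side $V$ by the integer point $(M^2z',Mh')$. All these coordinates have absolute value at most $M^3$. The distance between the hyperplane and the point is

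$$\frac{M^2|F|}{\sqrt{\|z\|^2+M^2}}\in\Big[\frac{M|F|}{\sqrt2},\ M|F|\Big].$$

Let $L_a$ and $C_a$ be the resulting set and query for $a\in A$. Measuring distances in units of $M/\sqrt2$, we obtain

$$\tilde D(L_a,C_a)\ge1,\qquad\tilde D(L_b,C_a)\le\frac1{7n}\quad(b\ne a).\tag{3}$$

In particular, the sets $L_a$ are distinct.

(i) Let $w_a$ be the weight of $L_a$ in a $1/2$-coreset, with $w_a=0$ if $L_a$ is absent. The query $C_a$ gives

$$w_a\tilde D(L_a,C_a)\le\tfrac32\big(\tilde D(L_a,C_a)+\tfrac17\big),$$

so $w_a\le2$ for every $a$. If some $w_a=0$, then the coreset cost of $C_a$ is at most $2/7$. Its true cost is at least 1, a contradiction.

(ii) If $L_a$ belongs to one subfamily and not to another, then their costs at $C_a$ are at least $1$ and at most $1/7$, respectively. No estimate is valid for both. Hence all $2^n$ subfamilies have different encodings, while only $2^n-1$ strings have fewer than $n$ bits.

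For the last assertion, represent side $U$ by points and side $V$ by hyperplanes. Since $F$ is symmetric, (3) still holds. ∎

*Proof of Lemma 2.3.* Let $K$ be $mk$ times a sufficiently large integer constant, and let $\theta=\eta_j/(2d^2K^3)$. Call $\mathcal L'\subseteq\mathcal L$ *isolated* if each $L\in\mathcal L'$ has a query $C_L$ such that

$$D(L,C_L)>0\quad\text{and}\quad D(L',C_L)\le\theta D(L,C_L)\ \text{ for all }L'\in\mathcal L'\setminus\{L\}.$$

Let $I$ be the largest size of an isolated family.

**Step 1: the total sensitivity is $O(I\theta^{-2}\log n)$.** Fix $\sigma\in(0,1]$, and consider the sets of sensitivity greater than $\sigma$. For each, choose $C_L$ with $\tilde D(L,C_L)>\sigma\operatorname{cost}(\mathcal L,C_L)$. Draw an arc from $L$ to $L'\ne L$ if $D(L',C_L)>\theta D(L,C_L)$.

Such an $L'$ pays more than a $\theta^2\sigma$ fraction of the cost of $C_L$. Thus all out-degrees are at most $1/(\theta^2\sigma)$, and every subgraph has a vertex of degree at most $2/(\theta^2\sigma)$. The graph can therefore be properly colored with at most $3/(\theta^2\sigma)$ colors.

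Each color class is isolated, so at most $3I/(\theta^2\sigma)$ sets have sensitivity greater than $\sigma$. The $i$th largest sensitivity is thus at most $3I/(\theta^2i)$. Summing over $i$ proves the claim.

**Step 2: bounding the queries.** Fix an isolated family of size $I$. By repeating elements, list exactly $m$ flats in each set and $k$ centers in each query. For a flat $\ell$, let $R_\ell(c)$ be $c$ minus its orthogonal projection onto $\ell$. This affine map has rational coefficients whose numerators and common denominator are $2^{O(B)}$. Moreover,

$$\|R_\ell(c)\|_\infty\le\operatorname{dist}(\ell,c)\le d\|R_\ell(c)\|_\infty.$$

Fix $L$. The query $C_L$ and the number $r=D(L,C_L)/d>0$ satisfy a system of linear inequalities of the following form.

- For each $\ell\in L$ and each center $c$, a specified coordinate of $R_\ell(c)$, with a specified sign, is at least $r$.
- For each other set $L'$ of the family, a specified $\ell'\in L'$ and a specified center $c$ satisfy $\|R_{\ell'}(c)\|_\infty\le\theta dr$.

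Treat the centers and $r$ as variables, and maximize a new variable $r'$ subject also to $r'\le r$ and $r'\le1$. The optimum is positive. After clearing denominators, it is attained at a point whose non-zero coordinates are ratios of integer minors of order at most $dk+2$, by Cramer's rule.

Hence, for an integer $\Lambda_0=O(k(B+\log(mk)))$, we may replace $C_L$ by a query whose centers have norm at most $2^{\Lambda_0}$, so that

$$D(L,C_L)\ge r_L,\qquad D(L',C_L)\le\theta d^2r_L\quad(L'\neq L),$$

for some $r_L\in[2^{-\Lambda_0},2^{\Lambda_0}]$. Keep at least $I/(2\Lambda_0+1)$ sets whose values $r_L$ lie in one interval $[r,2r]$, where $r\ge2^{-\Lambda_0}$.

**Step 3: projecting to $\mathbb R^{j+1}$.** Let $\pi$ be a $(j+1)\times d$ matrix of independent standard Gaussians. For a fixed flat $\ell$, the image $\pi\ell$ is almost surely a hyperplane with a uniformly distributed unit normal $\nu$. The vector $\pi R_\ell(c)$ is independent of the restriction of $\pi$ to the directions of $\ell$. Therefore

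$$\operatorname{dist}(\pi\ell,\pi c)=|\gamma|\operatorname{dist}(\ell,c)$$

for a standard Gaussian $\gamma$.

Each of the events $|\gamma|<1/K$, $|\nu_{j+1}|<1/K$ and $\|\pi\|>K$ has probability $O(1/K)$. For a fixed $L$, with probability at least $1/2$ none of them occurs for any $\ell\in L$ and $c\in C_L$. Fix $\pi$ for which this holds for at least half of the sets, and keep those sets.

Write each image $\pi\ell$ as $\{(x,y):\langle z,x\rangle+h+y=0\}$. Then $\|z\|\le K$, $|h|\le K^2d2^B$, and

$$|F((z,h),\pi c)|=\operatorname{dist}(\pi\ell,\pi c)/|\nu_{j+1}|.$$

This is at least $r/K$ whenever $\ell\in L$ and $c\in C_L$. For $L'\ne L$, it is at most $2K^2\theta d^2r=\eta_jr/K$ for some $\ell\in L'$ and $c\in C_L$.

Multiplying all $h$ and all $\pi c$ by $K/r$ gives an $\eta_j$-separated configuration. It is $\Lambda$-bounded for some $\Lambda\ge\Lambda_0$ of the stated order. Thus $I=O(\Lambda\,\Phi_j(m,k,\Lambda))$, and Step 1 completes the proof. ∎

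## B Correctness of the Constructions

*Proof of Lemma 3.1.* We have

$$F(P_u(a),P_{v,\pm}(b))=1\pm Q^{u+mv}(H(a)-H(b)).$$

For $a=b$ this equals 1. Otherwise, let $i$ be the first position where $a$ and $b$ differ, and write $i=u+mv$. Then $Q^i(H(a)-H(b))$ is within $1/(Q-1)$ of $a_i-b_i\in\{-1,1\}$. For one of the two signs,

$$|F|\le\frac1{Q-1}\le\frac1{10\cdot2^p}.$$

All entries are multiples of $Q^{-p}$, and all norms are $O(Q^p)$. This gives $\Lambda=O(p^2)$. ∎

The other two constructions first handle only the pairs $a>b$.

**Claim B.1** (Reversed copy). *Let $A$ be linearly ordered. Suppose that a $\Lambda$-bit $(m,k)$-configuration on $A$ has $f(a,a)\ge1$ for all $a$, and $f(a,b)\le\eta$ for all $a>b$. Then there is an $O(\Lambda)$-bit, $\eta$-separated $(2m,2k)$-configuration on $A$ of the same dimension.*

*Proof.* Let $a\mapsto\bar a$ reverse the order of $A$, and let $M=2^{2\Lambda+2}$. For each $a$, add the items $P_u(\bar a)+(0,M)$ to side $U$, and the items $P_v(\bar a)-(0,M)$ to side $V$.

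Between two new items the shifts cancel. These pairs therefore handle $a<b$, and they give $|F|\ge1$ for $a=b$. Between an old item and a new one, $|F|\ge M-2^{2\Lambda}-2^{\Lambda+1}\ge1$. ∎

*Proof of Lemma 3.2.* In Construction 2,

$$F(P_u(a),P_v(b))=1+Q^{2(u+m'v)}G(a,b),$$

where

$$
\begin{aligned}
G(a,b)&=x(a)y(b)-g(a)-g'(b)\\
&=\sum_{i\ge l}x_i(a)\big(y_l(b)-y_l(a)\big)+\sum_{i<l}\big(x_i(a)-x_i(b)\big)y_l(b).
\end{aligned}\tag{4}
$$

The term $(i,l)$ of (4) vanishes if $a$ and $b$ agree at position $\min(i,l)$. Hence $G(a,a)=0$ and $f(a,a)=1$.

Let $a>b$, and let $r$ be their first differing position, so that $a_r>b_r$. By (1), the term $(r,r)$ equals $Q^{-2r}(t^{b_r-a_r}-1)$. Every other non-zero term has $i+l\ge2r+1$, and so has absolute value at most $t^qQ^{-2r-1}$. Since $p\le t$,

$$|1+Q^{2r}G(a,b)|\le\frac1t+\frac{p^2t^q}{Q}\le\frac2t\le\frac1{10q^p}.$$

Every $r\in[p]$ has the form $u+m'v$, so $f(a,b)\le1/(10q^p)$.

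The configuration is $\Lambda$-bit for $\Lambda=O(p\log Q)=O(p^2q\log q)$. Now apply Claim B.1. ∎

*Proof of Lemma 3.4.* Being separated is symmetric in the two sides, so assume $k\ge m$. In the notation of (1), take one item on side $U$ and $p$ items on side $V$:

$$P_0(a)=(x(a),0),\qquad P_r(b)=\frac1{x_r(b)}\Big(1,\ -\sum_{i<r}x_i(b)\Big)\quad(r\in[p]).$$

Then

$$F(P_0(a),P_r(b))=\frac{x(a)-\sum_{i<r}x_i(b)}{x_r(b)}.$$

For $a=b$ this is at least 1. If $a>b$ and $r$ is their first differing position, it is positive and at most $1/t+pt^q/Q\le2/t\le1/(10q^p)$. The bit bound is as in the previous proof, and Claim B.1 gives a $(2,2p)$-configuration. ∎

## C Upper Bounds on Configurations

Both upper bounds use the following observation. If $S\subseteq A$ and $|S|\ge2$, then every ordered pair of distinct elements of $S$ is hit by some $(u,v)\in U\times V$, with threshold $\eta=\eta_j$. Therefore

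$$\text{some }(u,v)\text{ hits at least }|S|^2/(2mk)\text{ pairs of }S^2.\tag{5}$$

No pair $(a,a)$ is hit.

### C.1 Flats of any dimension

*Proof of Lemma 3.3.* Put $\varphi_u(a)=(z_u(a),h_u(a),1)$ and $\psi_v(a)=(z_v(a),1,h_v(a))$. These vectors lie in $\mathbb R^{j+2}$ and have norm at most $2^{\Lambda+1}$. Also, $F(P_u(a),P_v(b))=\langle\varphi_u(a),\psi_v(b)\rangle$.

Start with $S=A$. For each $(u,v)\in U\times V$ we maintain a linearly independent list $\xi_1,\dots,\xi_l$, initially empty, with span $W$. The following will hold for all $a\in S$.

(a) $|\langle\varphi_u(a),\xi_i\rangle|\le\eta_j$ for every $i\le l$.

(b) The orthogonal projection of $\psi_v(a)$ onto $W$ equals $\sum_i\lambda_i\xi_i$, where $\sum_i|\lambda_i|\le3^l-1$.

(c) $\operatorname{dist}(\psi_v(a),W)$ is positive, and the floor of its logarithm does not depend on $a$.

Since $l\le j+2$, properties (a) and (b) imply

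$$1\le|\langle\varphi_u(a),\psi_v(a)\rangle|\le\tfrac12+2^{\Lambda+1}\operatorname{dist}(\psi_v(a),W).$$

The distance therefore lies in $[2^{-\Lambda-2},2^{\Lambda+1}]$. We can thus enforce (c) for one list by keeping at least a $1/(2\Lambda+4)$ fraction of $S$. Do this initially for every list.

While $|S|\ge2$, use (5) to find $(u,v)$ and $b\in S$ such that $(a,b)$ is hit for at least $|S|/(2mk)$ elements $a\in S$. Keep these elements, and append $\psi_v(b)$ to the list of $(u,v)$. The list remains independent by (c), and (a) is preserved.

To check (b), let $\Pi$ be the projection onto the old span. By (c), the new projection of $\psi_v(a)$ is

$$\Pi\psi_v(a)+\lambda\big(\psi_v(b)-\Pi\psi_v(b)\big)\quad\text{for some }|\lambda|\le2.$$

Its coefficients have absolute sum at most $3(3^l-1)+2=3^{l+1}-1$. Now restore (c).

There are at most $(j+2)mk$ such steps. Each divides $|S|$ by at most $2mk(2\Lambda+4)$, and at the end $|S|=1$. Together with the initial loss of at most $(2\Lambda+4)^{mk}$, this proves the lemma. ∎

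### C.2 Incidences at distinct scales

*Proof of Lemma 3.5.* We use the usual median decomposition [3]; see [2] for its use in incidence bounds. Given a real label on each vertex, sort the vertices and split them into two halves. Record the vertex set together with a number that weakly separates the labels of the halves, and recurse on each half.

Every vertex is in $O(\log s)$ recorded sets. Every two vertices are in a common recorded set whose number lies between their labels. Below, $u\in U$ and $v\in V$.

**Two decompositions.** Apply the decomposition once with the labels $\alpha_u,z_v$, and once with the labels $z_u,\alpha_v$. A *cell* is the intersection of a recorded set of the first kind with one of the second kind, together with their numbers $\omega,\omega'$. Each vertex is in $O(\log^2s)$ cells. Each edge $uv$ can be assigned to a cell that contains its endpoints and satisfies

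$$\rho_{vu}=|z_v-\omega|+|\alpha_u-\omega|,\qquad\rho_{uv}=|z_u-\omega'|+|\alpha_v-\omega'|.\tag{6}$$

It suffices to show that a cell with $s'$ vertices is assigned $O(s'\log s)$ edges.

**Discarding edges.** If $|\alpha_u-\omega|\ge\rho_{vu}/4$, then by (6) the number $\rho_{vu}$ is within a factor 4 of $|\alpha_u-\omega|$. By (ii), this happens for $O(1)$ edges at each $u$. Similarly, $|\alpha_v-\omega'|\ge\rho_{uv}/4$ for $O(1)$ edges at each $v$. Discard these $O(s')$ edges. The remaining ones satisfy

$$\rho_{vu}=\Theta(|z_v-\omega|),\qquad\rho_{uv}=\Theta(|z_u-\omega'|),\tag{7}$$

as well as $|(\alpha_u-\omega)(\alpha_v-\omega')|\le\rho_{uv}\rho_{vu}/16$.

Define $\tau_u=\beta_u+\omega'\alpha_u-\omega\omega'$ and $\tau_v=-\beta_v-\omega\alpha_v$. Then

$$\delta_{uv}=(\alpha_u-\omega)(\alpha_v-\omega')+\tau_u-\tau_v.$$

By (i), each remaining edge has $|\tau_u-\tau_v|=\Theta(\rho_{uv}\rho_{vu})$.

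**A third decomposition.** Decompose the cell with the labels $\tau$. Assign each remaining edge to a recorded set that contains its endpoints and whose number $\omega''$ lies between $\tau_u$ and $\tau_v$. Charge the edge to an endpoint whose label is farthest from $\omega''$.

If this endpoint is $u$, then $|\tau_u-\omega''|=\Theta(\rho_{uv}\rho_{vu})$. By (7),

$$\rho_{vu}=\Theta\big(|\tau_u-\omega''|\,/\,|z_u-\omega'|\big).$$

The ratio on the right does not depend on $v$. By (ii), the vertex $u$ is charged $O(1)$ times in each recorded set. The same argument applies to vertices of $V$, so the cell has $O(s'\log s)$ edges. ∎

### C.3 Correctness of Algorithm 1

*Proof of Lemma 3.6.* Here $\eta=1/54<1/32$. An anchor step establishes (2), which persists as $S$ shrinks. It also ensures that $\operatorname{lev}X_{vu}$ is constant on $S$ whenever $u,v$ are on opposite sides and $v$ was anchored after $u$. Thus token steps are well defined. Every step leaves a non-empty proper subset of $S$, so the algorithm ends with $S=\{a^*\}$ for some $a^*$.

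For anchored $u,v$ on opposite sides, put $\delta_{uv}=\alpha_u\alpha_v+\beta_u+\beta_v$. Using (2) to eliminate $h_u$ and $h_v$ gives

$$\big|F(P_u(a),P_v(b))-\big(X_{uv}(a)X_{vu}(b)-\delta_{uv}\big)\big|\le2\eta\qquad(a,b\in S).\tag{8}$$

All the numbers $X$ have absolute value at most $2^{\Lambda+1}$.

**Hit pairs in a token step.** Let $(a,b)$ be such a pair. We claim that

$$|\delta_{uv}|\ge\tfrac14\quad\text{and}\quad\tfrac12|\delta_{uv}|\le|X_{uv}(a)X_{vu}(b)|\le2|\delta_{uv}|.\tag{9}$$

Suppose that $|\delta_{uv}|<1/4$. Applying (8) to $(a,a)$ gives $|X_{uv}(a)X_{vu}(a)|>11/16$, and hence $|X_{vu}(a)|\ge2^{-\Lambda-2}$. Since $X_{vu}(b)$ has the same level, $|X_{uv}(a)X_{vu}(b)|>11/32$. However, applying (8) to $(a,b)$ bounds this product by $1/4+3\eta<11/32$, a contradiction.

This proves the first part of (9). The second part follows from (8), because $3\eta\le|\delta_{uv}|/2$.

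By (9), both factors have absolute value at least $2^{-\Lambda-4}$, so their levels are the floors of their logarithms. Moreover, since $y$ is fixed, $\operatorname{lev}X_{uv}(a)$ takes at most four values over the hit pairs.

**The loss in each step.** By (5) and the last observation, a token step divides $|S|$ by at most $8mk$.

The first line of an anchor step divides $|S|$ by at most $2mk$. As $z$ ranges over $[-2^\Lambda,2^\Lambda]$, each function $\operatorname{lev}(z-\alpha_w)$ changes its value $O(\Lambda)$ times. The vector of these levels therefore takes $O(s\Lambda)$ values, so the second line divides $|S|$ by $O(s\Lambda)$. There are at most $s$ anchor steps.

**A spent token does not return.** Suppose that $(u,y)$ is spent; the argument for $(v,x)$ is symmetric. All surviving elements $a$ form hit pairs with the same $b_0$, where $|X_{vu}(b_0)|\ge2^y$. By (8), from then on

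$$|z_u(a)-z_u(a')|\le6\eta\,2^{-y}\qquad(a,a'\in S).\tag{10}$$

Suppose that a later step has the token $(u,y)$. Whichever of its two indices was anchored first, there are an anchored $v'$ and elements $a,b\in S$ such that $(u,v')$ hits $(a,b)$ and $|X_{v'u}(b)|<2^{y+1}$. Compare (8) for $(a,b)$ and for $(b,b)$, and use (10). This gives

$$1-5\eta\le|z_u(a)-z_u(b)|\,|X_{v'u}(b)|\le12\eta,$$

which is false.

Each token is thus spent at most once. A fresh step leaves one token unspent, and every other token step spends one of these. Hence at least half of the token steps are fresh.

**Counting fresh steps.** Consider a fresh step with tokens $(u,y)$ and $(v,x)$. It spends $(u,y)$, so all its survivors satisfy $\operatorname{lev}X_{uv}=x$. They also satisfy $\operatorname{lev}X_{vu}=y$, because this level was already constant. In particular,

$$\lfloor\log|X_{uv}(a^*)|\rfloor=x,\qquad\lfloor\log|X_{vu}(a^*)|\rfloor=y.\tag{11}$$

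Form a graph with an edge $uv$ for each fresh step, and set $z_w=z_w(a^*)$. Unanchored vertices have no edges and are omitted.

Different fresh steps have no token in common. By (11), they therefore give different edges, and condition (ii) of Lemma 3.5 holds. Also by (11), the product $\rho_{uv}\rho_{vu}$ is within a factor 4 of the product in (9) for any kept pair, which gives condition (i). By Lemma 3.5, there are $O(s\log^3s)$ fresh steps.

**Combining the bounds.** Multiplying the losses of all steps yields

$$|A|\le\big(O(mks\Lambda)\big)^s\,(8mk)^{O(s\log^3s)}=2^{O(s\log^4s)}\Lambda^s.\qquad∎$$
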